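# NECESSARY CONDITIONS FOR A NONLINEARLY DAMPED WAVE EQUATION BY EXACT PENALIZATION

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a shorter proof of Tiba's optimality theorem for the wave equation with convex cost and monotone, locally Lipschitz damping satisfying a growth condition. The theorem is proved in full, including the approximation of the multipliers. One exact penalty inequality yields both the convergence of the approximating controls and the bound on the multipliers. If the damping also has one-sided derivatives, a separate argument gives an adjoint equation containing its generalized gradient, for multipliers that we do not claim to be limits of the approximating ones.

## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^N$ be a smooth bounded domain, $Q=(0,T)\times\Omega$, $H=L^2(\Omega)$, $V=H_0^1(\Omega)$, and let $U$ be a Hilbert space. The problem is to minimize
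$$J(y,u)=\int_0^T L(y(t),u(t))\,dt \tag{1.1}$$
over $u\in L^2(0,T;U)$, subject to
$$y''-\Delta y+\beta(y')=Bu,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0,\quad y'(0)=v_0. \tag{1.2}$$
We assume:

**(H1)** $\beta=j'$ is nondecreasing and locally Lipschitz on $\mathbb R$, and $\beta'(r)\le C(1+|r|+|\beta(r)|)$ a.e.

**(H2)** $B:U\to V$ is linear and continuous, $y_0,v_0\in V$, $\Delta y_0\in H$ and $j(v_0)\in L^1(\Omega)$.

**(H3)** $L:H\times U\to(-\infty,+\infty]$ is convex and lower semicontinuous, and for each $y$ there is $u$ with $L(y,u)<\infty$.

These follow from the hypotheses of Tiba [15]. His condition $|r\beta'(r)|\le C(|\beta(r)|+r^2+1)$ implies the bound in (H1), and finiteness of the Hamiltonian implies the last part of (H3).

The main result of [15], Theorem 4.1 there, associates with an optimal pair $[y^*,u^*]$ functions $m\in L^\infty(0,T;V)\cap W^{1,\infty}(0,T;H)$, $q\in L^2(Q)$ and $h\in L^1(Q)$ such that
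$$m''-\Delta m-h=\int_t^Tq\,ds,\qquad m(T)=m'(T)=0, \tag{1.3}$$
$$[q(t),B^*m'(t)]\in\partial L(y^*(t),u^*(t))\quad\text{a.e.} \tag{1.4}$$
It also asserts that $y^*,u^*,m,q$ are limits of solutions of a regularized optimality system. In [15] the multipliers are written in reversed time: they are our $m(T-t)$, $q(T-t)$ and $-h(T-t)$.

The proof in [15] follows the method of Barbu [2]. As far as we know, so do the later treatments [16], [17]; for its use with elliptic equations see [6]. We keep the regularized problem, which is part of the statement, and the classical estimates for (1.2). We remove three arguments:

1. the proof that the approximating controls converge, which rests on complete continuity of the state maps uniformly in the regularization parameter;
2. the coupled estimate of adjoint states and subgradients, followed by weak compactness in $L^1(0,T;H)$ and a separate proof that $q\in L^2$;
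3. the truncation, Sobolev embedding and second Dunford–Pettis argument that produce $h$.

The first two are replaced by the quadratic inequality (3.6), a consequence of an elementary exact penalty theorem. The third is replaced by Hölder's inequality. We also obtain $h\in L^{4/3}(Q)$ and a rate of convergence.

The link between exact penalties and bounded multipliers is classical (Clarke [7], Burke [5]; see [9] for control problems). Our penalty theorem combines a convexity argument of the kind used by Robinson [14] with Filippov's successive approximations [11].

Section 2 collects the estimates for the wave equation and Section 3 proves the penalty theorem. The main proof ends with Theorem 4.1. The rest of Section 4 and Section 5 treat the companion results of [15], on the form of $h$ and on delay equations.

We write $|\cdot|$, $(\cdot,\cdot)$ for the norm and inner product of a Hilbert space, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for those of the corresponding space $L^2(0,T;\cdot)$. Put $\mathcal U=L^2(0,T;U)$ and $\Box z=z''-\Delta z$. The operator $B^*$ is the adjoint of $B:U\to H$. The symbol $\partial$ denotes the convex subdifferential or Clarke's generalized gradient. Optimal pairs have finite cost. Equation (1.3) means that $m(T)=0$ and
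$$\langle m',\phi'\rangle-\langle\nabla m,\nabla\phi\rangle+\Big\langle h+\int_t^Tq,\ \phi\Big\rangle=0\qquad\text{for all }\phi\in C_c^\infty((0,T]\times\Omega). \tag{1.5}$$

## 2. PRELIMINARIES

The material of this section is classical [3], [4], [13]. We include the nonlinear estimates for completeness.

Let $\mathcal E=C([0,T];V)\cap C^1([0,T];H)$, with
$$E_z(t)=(|z'(t)|^2+|\nabla z(t)|^2)^{1/2},\qquad \|z\|_{\mathcal E}=\max_tE_z(t).$$
For $f\in L^2(Q)$ and Cauchy data in $V\times H$, the equation $\Box z=f$ has a unique solution in $\mathcal E$. Any two such functions satisfy
$$\frac d{dt}\big[(z',m')+(\nabla z,\nabla m)\big]=(\Box z,m')+(z',\Box m). \tag{2.1}$$
By Picard iteration, unique solvability persists when a uniformly Lipschitz term in $z'$ is added.

Suppose that $z$ has zero initial data and $\Box z+g=f$, where $f,g\in L^2(Q)$ and $gz'\ge0$. Taking $m=z$ in (2.1) gives
$$E_z(t)\le\int_0^t|f|\,ds,\qquad \langle g,z'\rangle\le\Big(\int_0^T|f|\,ds\Big)^2. \tag{2.2}$$

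For $0\le a\in L^\infty(Q)$ and $q\in L^2(Q)$, let $m\in\mathcal E$ solve
$$\Box m-am'=\int_t^Tq\,ds,\qquad m(T)=m'(T)=0. \tag{2.3}$$
By (2.2) in reversed time,
$$\|m\|_{\mathcal E}+\|\sqrt a\,m'\|\le C_0\|q\|, \tag{2.4}$$
where $C_0$ depends only on $T$. If $z\in\mathcal E$ has zero initial data and $\Box z\in L^2(Q)$, integration of (2.1) gives
$$\langle q,z\rangle+\langle m',\Box z+az'\rangle=0. \tag{2.5}$$

For $0<\varepsilon\le1$ let $\beta_\varepsilon$ be the Yosida approximation of $\beta$. As in [15], set
$$\beta^\varepsilon(r)=\int\beta_\varepsilon(r-\varepsilon\theta)\rho(\theta)\,d\theta,$$
where $\rho\ge0$ is an even mollifier supported in $[-1,1]$. The function $\beta^\varepsilon$ is smooth, nondecreasing and $1/\varepsilon$-Lipschitz, and it tends to $\beta^0:=\beta$ locally uniformly. Moreover,
$$\beta^\varepsilon(r)=\beta(\hat r)\quad\text{for some $\hat r$ with }|\hat r-r|\le\varepsilon(1+|\beta^\varepsilon(r)|), \tag{2.6}$$
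$$0\le(\beta^\varepsilon)'(r)\le C(1+|r|+|\beta^\varepsilon(r)|). \tag{2.7}$$
Indeed, $\beta_\varepsilon(s)=\beta(s-\varepsilon\beta_\varepsilon(s))$, so the mean value theorem for integrals gives (2.6). Since $s\mapsto s-\varepsilon\beta_\varepsilon(s)$ is nonexpansive, (H1) gives (2.7) a.e. for $\beta_\varepsilon$. The bound survives averaging because $|\beta_\varepsilon(s)-\beta^\varepsilon(r)|\le2$ for $|s-r|\le\varepsilon$.

**LEMMA 2.1.** *For $0\le\varepsilon\le1$ and $u\in\mathcal U$, problem (1.2) with $\beta^\varepsilon$ in place of $\beta$ has a unique solution $y=S_\varepsilon u\in\mathcal E$ with $\beta^\varepsilon(y')\in L^2(Q)$. With constants independent of $\varepsilon$,*
$$E_{S_\varepsilon u-S_\varepsilon v}(t)\le C\int_0^t|u-v|\,ds, \tag{2.8}$$
*and, for $\|u\|\le R$,*
$$\|y'\|_{H^1(Q)}+\|\beta^\varepsilon(y')\|\le C_R,\qquad \|S_\varepsilon u-S_0u\|_{\mathcal E}\le C_R\sqrt\varepsilon. \tag{2.9}$$

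**PROOF.** Uniqueness and (2.8) follow from (2.2). For $\varepsilon>0$ a solution $y=y_\varepsilon$ exists because $\beta^\varepsilon$ is Lipschitz. Test the equation with $-\Delta y'$, at the level of Galerkin approximations in Dirichlet eigenfunctions. Since $(\beta^\varepsilon)'\ge0$,
$$\frac12\frac d{dt}\big(|\nabla y'|^2+|\Delta y-\beta^\varepsilon(0)|^2\big)\le(\nabla Bu,\nabla y').$$
Hence $\nabla y'$ and $\Delta y$ are bounded by $C_R$ in $L^\infty(0,T;H)$.

Let $j^\varepsilon$ be the mollified Moreau envelope of $j$. It is a primitive of $\beta^\varepsilon$, and $-C(1+|r|)\le j^\varepsilon(r)\le j(r)+\varepsilon/2$. Multiplying the equation by $\beta^\varepsilon(y')$ gives
$$\|\beta^\varepsilon(y')\|^2+\int_\Omega j^\varepsilon(y'(T))=\int_\Omega j^\varepsilon(v_0)+\langle Bu+\Delta y,\beta^\varepsilon(y')\rangle .$$
This bounds $\beta^\varepsilon(y')$, and therefore $y''$, in $L^2(Q)$.

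For $b=\beta^\varepsilon(r)$ and $c=\beta^\lambda(s)$, monotonicity and (2.6) give
$$(b-c)(r-s)\ge-(\varepsilon+\lambda)(1+|b|+|c|)^2.$$
Thus $\|y_\varepsilon-y_\lambda\|_{\mathcal E}^2\le C_R(\varepsilon+\lambda)$ by (2.1), and $y_\varepsilon$ has a limit $y$ in $\mathcal E$. Along a subsequence, $\beta^\varepsilon(y_\varepsilon')\to\beta(y')$ a.e. and weakly in $L^2(Q)$. So $y$ solves (1.2), and (2.9) follows. ∎

In particular, $S_0u$ is the strong solution used in [15].

## 3. AN ABSTRACT EXACT PENALTY

Let $X$ be a Hilbert space and let $L$ satisfy (H3) on $X\times U$. As $L$ has an affine minorant,
$$L(y,u)\ge-c(1+|y|+|u|). \tag{3.1}$$
The functional $J$ is convex and lower semicontinuous on $L^2(0,T;X)\times\mathcal U$. Its subgradients are exactly the square integrable selections of $\partial L$ [4, Proposition 2.16].

Consider a map $S:\mathcal U\to C([0,T];X)$ such that:

**(a)** $|Su(t)-Sv(t)|\le C\int_0^t|u-v|\,ds$;

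**(b)** for each $R$, the set $\mathcal C_R=\{Su(t):\|u\|\le R,\ 0\le t\le T\}$ is relatively compact in $X$.

Let $u^*$ minimize $J(Su,u)$, and put $y^*=Su^*$ and $J^*=J(y^*,u^*)<\infty$.

**LEMMA 3.1.** *There is a continuous map $\kappa:X\to U$ such that $\xi\mapsto L(\xi,\kappa(\xi))$ is finite and continuous.*

**PROOF.** Let $\kappa(\xi)$ minimize $L(\xi,\cdot)+|\cdot|^2$, and let $\ell(\xi)$ be the minimum. The function $\ell$ is finite and convex. It is lower semicontinuous by (3.1) and weak compactness, and hence continuous. By the parallelogram law,
$$\tfrac12|\kappa(\xi)-\kappa(\eta)|^2\le\ell(\xi)+\ell(\eta)-2\ell\big(\tfrac{\xi+\eta}2\big).$$
So $\kappa$ and $\ell-|\kappa|^2$ are continuous. ∎

**THEOREM 3.2.** *For each $R$ there is $K$ such that*
$$J(\eta,u)+K\|\eta-Su\|\ge J^*\qquad\text{for all }\eta\in L^2(0,T;X),\ \|u\|\le R. \tag{3.2}$$

**PROOF.** We repeatedly replace $\eta$ by the true state and correct the control to keep the cost nearly unchanged.

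By (b) and Lemma 3.1 there are $\alpha,M>0$ such that $|\xi|$, $|\kappa(\xi)|$ and $L(\xi,\kappa(\xi))$ are at most $M$ whenever $\operatorname{dist}(\xi,\mathcal C_R)\le2\alpha$.

First take points $[\eta,u]\in\operatorname{dom}L$ and $y\in X$ with $\operatorname{dist}(y,\mathcal C_R)\le\alpha$. Put
$$d=|y-\eta|,\qquad s=\frac d{\alpha+d},\qquad \xi=y+\alpha\,\frac{y-\eta}d,\qquad \tilde u=(1-s)u+s\kappa(\xi),$$
with $\tilde u=u$ if $d=0$. Then $\tilde u$ depends continuously on $(\eta,u,y)$, and $y=(1-s)\eta+s\xi$. Convexity gives $L(y,\tilde u)\le(1-s)L(\eta,u)+sM$. Using (3.1), $|\eta|\le M+d$ and $s\le\min(1,d/\alpha)$, we get
$$|\tilde u|\le\max(|u|,M),\qquad |\tilde u-u|\le C_R(1+|u|)d,\qquad L(y,\tilde u)\le L(\eta,u)+C_R(1+|u|)d. \tag{3.3}$$

Now let $[\eta_0,u_0]=[\eta,u]$ be a pair of functions as in (3.2), with finite cost. Define $\eta_{n+1}=Su_n$, and let $u_{n+1}(t)$ be the correction $\tilde u$ associated with $(\eta_n(t),u_n(t),\eta_{n+1}(t))$. This is possible as long as $\eta_{n+1}$ stays within $\alpha$ of $\mathcal C_R$.

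Put $d_n=|\eta_{n+1}-\eta_n|$. By (3.3), $|u_n|\le\max(|u|,M)$ for all $n$. Hence (3.3) and (a) give, with a single weight $\mu=C_R'(1+|u|)$,
$$|u_{n+1}-u_n|\le\mu d_n,\qquad L(\eta_{n+1},u_{n+1})\le L(\eta_n,u_n)+\mu d_n,\qquad d_{n+1}(t)\le\int_0^t\mu d_n .$$
By induction, $\int_0^t\mu d_n\le\frac1{n!}\big(\int_0^t\mu\big)^n\int_0^T\mu d_0$. Therefore
$$\sum_n\int_0^T\mu d_n\le e^{\sqrt T\|\mu\|}\,\|\mu\|\,\|d_0\|\le K_0\|\eta-Su\|, \tag{3.4}$$
where $K_0$ depends only on $R$.

Suppose that $K_0\|\eta-Su\|\le\alpha$. At each stage $|\eta_{n+1}-Su|\le d_1+\dots+d_n\le\alpha$, so the construction never stops. By (3.4) and dominated convergence, $u_n$ converges in $\mathcal U$ to some $\bar u$, and then $\eta_n\to S\bar u$. Lower semicontinuity gives
$$J^*\le J(S\bar u,\bar u)\le J(\eta,u)+K_0\|\eta-Su\|.$$

If $K_0\|\eta-Su\|>\alpha$, then (3.2) holds with a larger constant, because $J(\eta,u)\ge-C_R(1+\|\eta-Su\|)$ by (3.1). ∎

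Next let $S_\varepsilon:\mathcal U\to L^2(0,T;X)$ be approximations of $S$. We assume that, for some $\delta=\delta(\varepsilon)\in(0,1]$ tending to $0$ with $\varepsilon$:

**(c)** $\|S_\varepsilon u\|\le C(1+\|u\|)$, and $\|S_\varepsilon u-Su\|\le C_R\delta$ when $\|u\|\le R$.

Let $L_\delta(x)=\min_{\bar x}\{L(\bar x)+|x-\bar x|^2/2\delta\}$ be the Moreau envelope of $L$. It is convex with Lipschitz gradient. The minimum is attained at $\bar x=x-\delta\nabla L_\delta(x)$, and $\nabla L_\delta(x)\in\partial L(\bar x)$. The approximating cost of [2], [15] is
$$J_\varepsilon(u)=\int_0^TL_\delta(S_\varepsilon u,u)\,dt+\tfrac12\|u-u^*\|^2 .$$

**COROLLARY 3.3.** *Let $u_\varepsilon$ minimize $J_\varepsilon$, and put $y_\varepsilon=S_\varepsilon u_\varepsilon$ and $g_\varepsilon=\nabla L_\delta(y_\varepsilon,u_\varepsilon)$. Then*
$$\|g_\varepsilon\|\le C,\qquad \|u_\varepsilon-u^*\|^2\le C\delta.$$
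*Every weak limit of $g_\varepsilon$ as $\varepsilon\to0$ belongs to $\partial L(y^*(t),u^*(t))$ for a.e. $t$.*

**PROOF.** Put $[\eta,v]=[y_\varepsilon,u_\varepsilon]-\delta g_\varepsilon$. By minimality and (c),
$$J(\eta,v)+\frac\delta2\|g_\varepsilon\|^2+\frac12\|u_\varepsilon-u^*\|^2=J_\varepsilon(u_\varepsilon)\le J_\varepsilon(u^*)\le J^*+C\delta. \tag{3.5}$$
By (3.1) and (c), $J(\eta,v)\ge-C(1+\|u_\varepsilon\|+\delta\|g_\varepsilon\|)$. So (3.5) bounds $u_\varepsilon$, $\delta g_\varepsilon$ and $v$. Then (a) and (c) give $\|\eta-Sv\|\le C\delta(1+\|g_\varepsilon\|)$. Inserting (3.2) into (3.5), we find
$$\delta\|g_\varepsilon\|^2+\|u_\varepsilon-u^*\|^2\le C\delta\,(1+\|g_\varepsilon\|). \tag{3.6}$$
Both estimates follow. Finally, $g_\varepsilon\in\partial J(\eta,v)$ and $[\eta,v]\to[y^*,u^*]$ strongly, so the subgradient inequality passes to the limit. ∎

## 4. THE HYPERBOLIC PROBLEM

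Let $[y^*,u^*]$ be optimal for (1.1)–(1.2). Take $X=H$, $S=S_0$ and $\delta=\sqrt\varepsilon$. Conditions (a)–(c) follow from Lemma 2.1 and the compactness of $V\subset H$.

*The approximating system.* Fix $\varepsilon>0$. Since $J_\varepsilon$ is coercive, it has a weakly convergent minimizing sequence $u_n\rightharpoonup u_\varepsilon$. By (2.9) and Rellich's theorem, the states and their velocities converge in $L^2(Q)$ along a subsequence. As $\beta^\varepsilon$ is Lipschitz, the limit state is $y_\varepsilon=S_\varepsilon u_\varepsilon$. By convexity of $L_\delta$, the control $u_\varepsilon$ minimizes $J_\varepsilon$.

Put $a_\varepsilon=(\beta^\varepsilon)'(y_\varepsilon')$ and $[q_\varepsilon,w_\varepsilon]=\nabla L_\delta(y_\varepsilon,u_\varepsilon)$. Let $m_\varepsilon$ solve (2.3) with data $a_\varepsilon,q_\varepsilon$.

Given $v\in\mathcal U$, let $z$ solve $\Box z+a_\varepsilon z'=Bv$ with zero initial data. The quotient $z_\lambda=(S_\varepsilon(u_\varepsilon+\lambda v)-y_\varepsilon)/\lambda$ solves the same equation with $a_\varepsilon$ replaced by
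$$c_\lambda=\int_0^1(\beta^\varepsilon)'(y_\varepsilon'+s\lambda z_\lambda')\,ds\in[0,1/\varepsilon].$$
By (2.8), $c_\lambda\to a_\varepsilon$ in measure as $\lambda\to0$. So (2.2) and dominated convergence give
$$\|z_\lambda-z\|_{\mathcal E}\le C\|(a_\varepsilon-c_\lambda)z'\|\to0.$$
Differentiating $J_\varepsilon(u_\varepsilon+\lambda v)$ at $\lambda=0$ and using (2.5), we obtain
$$0=\langle q_\varepsilon,z\rangle+\langle w_\varepsilon+u_\varepsilon-u^*,v\rangle=\langle w_\varepsilon+u_\varepsilon-u^*-B^*m_\varepsilon',v\rangle .$$
Thus, with the initial, final and boundary conditions above,
$$\begin{gathered}\Box y_\varepsilon+\beta^\varepsilon(y_\varepsilon')=Bu_\varepsilon,\qquad \Box m_\varepsilon-(\beta^\varepsilon)'(y_\varepsilon')\,m_\varepsilon'=\int_t^Tq_\varepsilon\,ds,\\ [q_\varepsilon,\ B^*m_\varepsilon'+u^*-u_\varepsilon]=\nabla L_\delta(y_\varepsilon,u_\varepsilon).\end{gathered} \tag{4.1}$$
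For $p_\varepsilon=m_\varepsilon'$ this is the system (4.33)–(4.36) of [15], with the sign of $u_\varepsilon-u^*$ as in formula (3.12) there.

*The limit.* Corollary 3.3 bounds $\|q_\varepsilon\|$. Hence (2.4) bounds $\|m_\varepsilon\|_{\mathcal E}$ and $\|\sqrt{a_\varepsilon}\,m_\varepsilon'\|$. By (2.7) and (2.9), $\|a_\varepsilon\|$ is bounded too. Hölder's inequality gives
$$\|a_\varepsilon m_\varepsilon'\|_{L^{4/3}(Q)}\le\|a_\varepsilon\|^{1/2}\,\|\sqrt{a_\varepsilon}\,m_\varepsilon'\|\le C.$$
So, along a sequence $\varepsilon\to0$,
$$\begin{gathered}q_\varepsilon\rightharpoonup q\ \text{ in }L^2(Q),\qquad a_\varepsilon m_\varepsilon'\rightharpoonup h\ \text{ in }L^{4/3}(Q),\\ [m_\varepsilon,m_\varepsilon']\to[m,m']\ \text{ weakly* in }L^\infty(0,T;V\times H).\end{gathered} \tag{4.2}$$
By the equation and Ascoli's theorem, the last convergence also holds in $C([0,T];H\times H^{-1}(\Omega))$.

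The linear identity (1.5) passes to the limit, which proves (1.3). Corollary 3.3 gives (1.4). Together with (2.8) and (2.9), it also gives
$$\|u_\varepsilon-u^*\|+\|y_\varepsilon-y^*\|_{\mathcal E}\le C\varepsilon^{1/4}. \tag{4.3}$$
This completes the proof of the main theorem.

**THEOREM 4.1.** *Assume (H1)–(H3), and let $[y^*,u^*]$ be optimal for (1.1)–(1.2). Then (1.3) and (1.4) hold for some*
$$m\in L^\infty(0,T;V)\cap W^{1,\infty}(0,T;H),\qquad q\in L^2(Q),\qquad h\in L^{4/3}(Q)\subset L^1(Q).$$
*The system (4.1) has solutions that satisfy (4.3) and, along a sequence $\varepsilon\to0$, converge to these functions as in (4.2).*

**REMARK.** These multipliers satisfy $h=\beta'(y^{*\prime})m'$ a.e. on the set where $\partial\beta(y^{*\prime})$ is a singleton. Indeed, for a.e. $s$ we have $\beta_\varepsilon'(s)=c/(1+\varepsilon c)$ with $c=\beta'(s-\varepsilon\beta_\varepsilon(s))$. So a subsequence of $a_\varepsilon$ tends to $\beta'(y^{*\prime})$ a.e. on that set, and Egorov's theorem identifies the limit of $a_\varepsilon m_\varepsilon'$.

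For convex $\beta$, Theorem 4.2 of [15] asserts that $h\in\partial\beta(y^{*\prime})m'$ on all of $Q$. The remark proves this when $y^{*\prime}$ avoids the corners of $\beta$ almost everywhere. At a corner, the argument of [15] yields only $h\in v^+\partial\beta-v^-\partial\beta$, where $v^\pm>0$ and $m'=v^+-v^-$. This is weaker than the assertion, as $\partial\beta=[0,1]$, $v^+=v^-=1$ shows.

We now prove the inclusion by another application of Theorem 3.2. For the multipliers obtained in this way we do **not** prove the approximation by (4.1), which [15] also asserts.

**THEOREM 4.2.** *Under the hypotheses of Theorem 4.1, suppose that $\beta$ has one-sided derivatives everywhere; for example, $\beta$ is convex, concave or differentiable. Then (1.3) and (1.4) hold for some $m,q$ in the same spaces, with*
$$h=am',\qquad a\in L^2(Q),\qquad a\in\partial\beta(y^{*\prime})\ \text{ a.e. in }Q.$$

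The proof selects strongly convergent multipliers by differentiating a value function, in the manner of [8, Chapter 3]. Harder and Wachsmuth [12] obtain related pointwise conditions by convex combinations of multipliers. We use two general results.

- *Asplund [1].* A continuous convex function on a separable Hilbert space is Fréchet differentiable on a dense set.
- *Ekeland [10].* If $F$ is lower semicontinuous and bounded below on a Banach space, and $F(\bar\omega)\le\inf F+n^{-2}<\infty$, then some $\omega_n$ within $1/n$ of $\bar\omega$ satisfies $F(\omega_n)\le F(\bar\omega)$ and minimizes $F+n^{-1}\|\cdot-\omega_n\|$.

**PROOF.** *Step 1: the residual.* Let $P$ be the set of derivatives $m'$ of functions $m\in L^\infty(0,T;V)\cap W^{1,\infty}(0,T;H)$ with $m(T)=0$ and $E_m\le C_0$ a.e. It is a closed, bounded, convex, symmetric subset of $L^2(Q)$. Put $\sigma(f)=\max_{p\in P}\langle p,f\rangle$.

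If $y\in\mathcal E$ has initial data $y_0,v_0$, and $\Box y$ and $\beta(y')$ belong to $L^2(Q)$, then
$$\|y-Su\|\le\sigma(\Box y+\beta(y')-Bu). \tag{4.4}$$
To see this, put $z=y-Su$. The residual equals $\Box z+cz'$, where $c\ge0$ is a secant slope of $\beta$ and $cz'\in L^2(Q)$. Apply (2.4) and (2.5) with $q=z$ and $a=\min(c,n)$. This gives $\|z\|\le\sigma(\Box z+\min(c,n)z')$, and we let $n\to\infty$.

*Step 2: linearization.* By (H1) and Gronwall's lemma, $\beta$ has on $[y^{*\prime}-1,y^{*\prime}+1]$ the Lipschitz constant
$$b=C(1+|y^{*\prime}|+|\beta(y^{*\prime})|)\in L^2(Q).$$
Let $b_\pm=\beta'_\pm(y^{*\prime})$, and for $i=0,1$ put
$$\gamma_i(r)=\tfrac12(b_++b_-)\,r+\tfrac12(b_+-b_-)\sqrt{i+r^2}.$$
Then $\gamma_0$ is the directional derivative of $\beta$ at $y^{*\prime}$. Also $|\gamma_1-\gamma_0|\le b$, and $\gamma_1'$ lies between $b_-$ and $b_+$.

Let $Z$ be the Banach space of $z\in\mathcal E$ with zero initial data and finite norm $\|\Box z\|+\|z'\|_{L^\infty(Q)}$. For $\omega=[\zeta,v,z]$ in $W=L^2(Q)\times\mathcal U\times Z$, set
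$$I(\omega)=J(y^*+\zeta,u^*+v)-J^*,\qquad G(\omega)=[z-\zeta,\ \Box z+\gamma_1(z')-Bv].$$
The map $G:W\to Y:=L^2(Q)^2$ is Lipschitz and Gâteaux differentiable.

Apply (3.2), with $R=\|u^*\|+1$, to $[y^*+\lambda\zeta,u^*+\lambda v]$, and apply (4.4) to $[y^*+\lambda z,u^*+\lambda v]$. Divide by $\lambda$ and let $\lambda\downarrow0$, using dominated convergence. Since $I(\lambda\omega)/\lambda$ is nondecreasing in $\lambda$, we obtain
$$\lambda^{-1}I(\lambda\omega)+K\|z-\zeta\|+K\sigma(\Box z+\gamma_0(z')-Bv)\ge0\qquad\text{for all }\lambda>0. \tag{4.5}$$

*Step 3: strong convergence.* Let $\mathcal M=\{[q,p]\in Y:\|q\|\le K,\ p\in KP\}$, and put
$$\psi(f)=\max_{k\in\mathcal M}\big\{\langle k,f\rangle-\tfrac12\|k\|^2\big\}=\tfrac12\|f\|^2-\tfrac12\operatorname{dist}(f,\mathcal M)^2 .$$
This function is Lipschitz, and its gradient is the projection $\Pi$ onto $\mathcal M$. Define
$$\Psi(f)=\inf_{\lambda>0,\ \omega\in W}\big\{\lambda^{-1}I(\lambda\omega)+\psi(G(\omega)+f)\big\}.$$
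The difference between $\psi$ and the support function of $\mathcal M$ is bounded, and $|\gamma_1-\gamma_0|\le b$. So (4.5) shows that $\Psi$ is finite, and it is Lipschitz because $\psi$ is. The function $\frac12\|\cdot\|^2-\Psi$ is a supremum of convex functions. By Asplund's theorem, $\Psi$ has a Fréchet gradient $k$ at some point $f$.

Let $(\lambda_n,\omega_n)$ be any minimizing sequence for $\Psi(f)$, with errors $\epsilon_n\to0$, and put $k_n=\Pi(G(\omega_n)+f)$. For all $e\in Y$,
$$\Psi(f+e)-\Psi(f)\le\epsilon_n+\langle k_n,e\rangle+\tfrac12\|e\|^2 .$$
Taking the supremum of $\langle k-k_n,e\rangle$ over $\|e\|=r$ gives $r\|k-k_n\|\le\epsilon_n+o(r)$, with $o(r)$ independent of $n$. Hence $k_n\to k$ strongly (this is Šmulyan's argument). In particular $k=[q,m']\in\mathcal M$, with $m(T)=0$.

*Step 4: stationarity.* Choose $(\lambda_n,\bar\omega_n)$ with error at most $n^{-2}$. Decreasing $\lambda_n$ does not increase the error, so we may assume $\lambda_n(1+\|\bar\omega_n\|_W)\to0$. Apply Ekeland's principle in $\omega$, with $\lambda_n$ fixed. It gives a minimizing sequence $(\lambda_n,\omega_n)$ with $\lambda_n\omega_n\to0$.

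Vary $\omega_n$ in the direction $\omega/\lambda_n-\omega_n$ and use the convexity of $I$. For every $\omega\in W$ this gives
$$I(\omega)-I(\lambda_n\omega_n)+\langle k_n,G'(\omega_n)(\omega-\lambda_n\omega_n)\rangle\ge-\tfrac1n\|\omega-\lambda_n\omega_n\|_W .$$
Write $z_n$ for the last component of $\omega_n$. A subsequence of $\gamma_1'(z_n')$ converges weakly in $L^2(Q)$ to some $a$ between $b_-$ and $b_+$. Thus $a\in\partial\beta(y^{*\prime})$ a.e. Since $k_n\to k$ strongly and $\liminf I(\lambda_n\omega_n)\ge0$,
$$I(\omega)+\langle q,z-\zeta\rangle+\langle m',\Box z+az'-Bv\rangle\ge0\qquad\text{for all }\omega\in W.$$
Taking $z=0$ gives $[q,B^*m']\in\partial J(y^*,u^*)$, which is (1.4). Taking $\zeta=0$, $v=0$ and $z=\pm\int_0^t\phi$ gives (1.5) with $h=am'$. ∎

## 5. THE PROBLEM WITH DELAY

Section 3 also gives Theorem 5.1 of [15]. Let $X=\mathbb R^N$ and $U=\mathbb R^d$, let $L$ satisfy (H3) on $X\times U$, and minimize (1.1) subject to
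$$y'(t)=A(y(t))+Dy(t-\tau)+Bu(t),\qquad y(0)=y_0,\qquad y=\varphi\ \text{ on }(-\tau,0). \tag{5.1}$$
Here $A$ is Lipschitz, $B$ and $D$ are matrices, and $\varphi\in L^2(-\tau,0;\mathbb R^N)$.

Define $S_\varepsilon$ by replacing $A$ with its mollification $A^\varepsilon$. Since $|A^\varepsilon-A|\le C\varepsilon$, Gronwall's lemma gives (a)–(c) with $\delta=\varepsilon$. Bounded sets of controls give states bounded in $H^1(0,T;\mathbb R^N)$, so $J_\varepsilon$ has a minimizer $u_\varepsilon$. The first-order conditions of this smooth problem are
$$\begin{gathered}-p_\varepsilon'(t)=\nabla A^\varepsilon(y_\varepsilon(t))^*p_\varepsilon(t)+D^*p_\varepsilon(t+\tau)-q_\varepsilon(t),\qquad p_\varepsilon=0\ \text{ on }[T,T+\tau],\\ [q_\varepsilon,\ B^*p_\varepsilon+u^*-u_\varepsilon]=\nabla L_\varepsilon(y_\varepsilon,u_\varepsilon),\qquad y_\varepsilon=S_\varepsilon u_\varepsilon.\end{gathered} \tag{5.2}$$

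By Corollary 3.3, $u_\varepsilon\to u^*$ and $q_\varepsilon$ is bounded in $L^2$. Hence $y_\varepsilon\to y^*$ in $H^1$, and $p_\varepsilon$ is bounded in $H^1$.

The matrix $\nabla A^\varepsilon(y_\varepsilon(t))$ is an average of Jacobians of $A$ at points tending to $y^*(t)$. The generalized Jacobian $\partial A$ is upper semicontinuous with compact convex values [7, Section 2.6]. So the distance from this matrix to $\partial A(y^*(t))$ tends to zero. By Mazur's lemma, every weak* limit of these matrices is a selection of $\partial A(y^*)$. A subsequence of $p_\varepsilon$ converges uniformly, so we can pass to the limit in (5.2).

**THEOREM 5.1.** *Under the assumptions of this section, let $[y^*,u^*]$ be optimal for (1.1), (5.1). There are $p\in H^1(0,T+\tau;\mathbb R^N)$, vanishing on $[T,T+\tau]$, and $q\in L^2(0,T;\mathbb R^N)$ such that, a.e. on $(0,T)$,*
$$-p'(t)\in\partial A(y^*(t))^*p(t)+D^*p(t+\tau)-q(t),\qquad [q(t),B^*p(t)]\in\partial L(y^*(t),u^*(t)).$$
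*Along a sequence $\varepsilon\to0$, solutions of (5.2) satisfy $y_\varepsilon\to y^*$ in $H^1$, $u_\varepsilon\to u^*$ in $L^2$, $p_\varepsilon\to p$ uniformly, and $q_\varepsilon\rightharpoonup q$ in $L^2$.*
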